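\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\M}{\langle M\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Almost Sure Stability in Dimension Three\\ Determines Every Totally Ergodic Switching Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of the law of a random switching signal matters for the almost sure stability of linear systems of a fixed dimension. For totally ergodic signals with finitely many modes, we prove that all of it matters, already in dimension three. Given such a law and any other ergodic law, some system with invertible $3\times3$ modes is almost surely stable under the first and unstable under the second, and another system does the opposite. Moreover, almost every tuple of positive $3\times3$ matrices has different Lyapunov exponents under the two laws. We apply this to strongly connected stochastic graphs. With general homogeneous Lyapunov functions, the inequalities of one graph are a valid test for three-dimensional systems driven by an aperiodic graph if and only if both generate the same law. For rational probabilities this is decidable in polynomial time. Dimension two does not suffice to separate laws, and for mean square stability no fixed dimension does.
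\end{abstract}

\section{Introduction}

A switched linear system consists of matrices $A_1,\dots,A_M\in\R^{n\times n}$, its modes, and evolves according to
\begin{equation}\label{eq:sys}
x(k)=A_{\sigma_k}x(k-1),\qquad k\ge1.
\end{equation}
When the signal $\sigma$ is a stationary ergodic process, the growth of solutions is governed by the top Lyapunov exponent~\cite{FK}, whose sign is the basic test for \emph{almost sure stability}~\cite{FLF}. No algorithm approximates this exponent in general~\cite{TB}, and much work has gone into bounding it by Lyapunov functions~\cite{Pro,PJ}.

Della Rossa and Jungers~\cite{DJ} consider signals generated by a \emph{stochastic graph}. They attach one function and one inequality to each node, and improve the resulting bound by passing to a larger graph, called a \emph{lift}. Their lifts leave the law of the signal unchanged. In worst-case analysis there is more freedom: any graph that generates at least the admissible words gives a sound test~\cite{AJPR,PEDJ}. For arbitrary switching, Jungers, Ahmadi, Parrilo and Roozbehani~\cite{JAPR} proved that these \emph{path-complete} graphs are the only sound ones, and that recognizing them is PSPACE-complete. The dimension of their counterexamples grows with the length of a missing word.

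This raises two questions about random switching. Can a complicated law be safely replaced by a simpler, more pessimistic one? And do systems of small dimension, which have few parameters, depend on only part of the law?

We answer both in the negative. Let $\mu$ be a totally ergodic law, for instance that of an aperiodic strongly connected stochastic graph of any size, and let $\nu\ne\mu$ be any stationary law on the same modes.
\begin{enumerate}
\item Almost every tuple of positive $3\times3$ matrices has different Lyapunov exponents under $\mu$ and $\nu$ (Theorem~\ref{thm:pos}). Thus the exponent, known on any nonempty open set of such tuples, determines the whole process.
\item Over invertible $3\times3$ matrices, the difference of the two exponents is unbounded above and below (Theorem~\ref{thm:sep}). Neither law is more pessimistic than the other, even up to a constant factor in the decay rate.
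\end{enumerate}
A stochastic counterpart of the characterization in~\cite{JAPR} follows (Theorem~\ref{thm:valid}). The hypothesis we actually use is weaker than total ergodicity. Among ergodic laws, it excludes only the nonconstant ones in which every mode has rational frequency and bounded discrepancy.

Separation is easy if the dimension may grow, since large matrices can count the occurrences of any given word. In a fixed dimension, products along long words satisfy linear identities, and these do prevent separation by second moments (Proposition~\ref{prop:ms}). The closest fixed-dimension question we know of is whether traces distinguish cyclic words~\cite{Hor,LLM}. It corresponds to periodic signals, which our separation theorems do not address.

We use matrices whose products sum over all ways of marking disjoint subwords of the signal. For extreme parameters one marking dominates, and the exponent reveals how often each word is marked. The marked words can be made arbitrarily long, and the law is then recovered. Several ingredients are classical. The marking problem is the ground state problem of the random field Ising chain~\cite{DH,FLM}. We treat it with lattice arguments~\cite{Top} and zero-temperature limits~\cite{Jen}. Words are encoded by radix expansions as in~\cite{Pat}, and cancellations are controlled by an inequality of Mahler's type~\cite{Mah}. Degenerating families of random matrix products are studied, for other purposes, in~\cite{DF}.

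Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:mark} studies optimal markings. The separation theorems are proved in Section~\ref{sec:sep}. Section~\ref{sec:graph} applies them to stochastic graphs and discusses their sharpness, and Section~\ref{sec:ex} gives an example.

\section{Preliminaries}\label{sec:pre}

\subsection{Switching Laws and Ergodicity}

Let $\M=\{1,\dots,M\}$. A word $w=w_1\cdots w_k$ has length $|w|=k$ and contains the mode $i$ exactly $|w|_i$ times. Words are nonempty unless stated otherwise. A \emph{law} is a probability measure $\mu$ on $\M^{\Z}$ that is invariant under the left shift $\ell$. Two-sided time is only a convenience, since a one-sided stationary process has a unique stationary extension. We write $\mu[w]=\mu(\sigma_1\cdots\sigma_{|w|}=w)$, and call $w$ \emph{admissible} if $\mu[w]>0$. A law is \emph{totally ergodic} if it is ergodic for every $\ell^d$, $d\ge1$. It is \emph{constant} if $\mu[i]=1$ for some $i$.

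\begin{defn}
A nonconstant ergodic law $\mu$ is \emph{locked} if, for every mode $i$, the frequency $\mu[i]$ is rational and $|w|_i-\mu[i]\,|w|$ is bounded over the admissible words.
\end{defn}

\begin{assumption}\label{ass}
The law $\mu$ is ergodic and is not locked.
\end{assumption}

\begin{lemma}\label{lem:te}
Every totally ergodic law satisfies Assumption~\ref{ass}.
\end{lemma}
\begin{proof}
Suppose that $\mu$ is locked, and choose $i$ with $p=\mu[i]\in(0,1)$. The function $g(\sigma)=\limsup_k(|\sigma_1\cdots\sigma_k|_i-pk)$ is almost surely finite and satisfies $g=\one_{\sigma_1=i}-p+g\circ\ell$. Hence $g\circ\ell=g+p$ modulo $1$. If $d$ is the denominator of $p$, then $g$ modulo $1$ is $\ell^d$-invariant and is not almost surely constant.
\end{proof}

\subsection{Stochastic Graphs and the Probabilistic Spectral Radius}

For a tuple $\cA=(A_1,\dots,A_M)$, put $A(w)=A_{w_k}\cdots A_{w_1}$. Using the Euclidean operator norm, define the \emph{Lyapunov exponent} and the \emph{probabilistic spectral radius} by
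\[
\lambda(\cA,\mu)=\lim_{k\to\infty}\frac1k\sum_{|w|=k}\mu[w]\log\|A(w)\|,\qquad \rho_0(\cA,\mu)=e^{\lambda(\cA,\mu)}.
\]
By subadditivity the limit is an infimum, so $\lambda$ is upper semicontinuous in $\cA$. System~\eqref{eq:sys} is \emph{almost surely stable} if, for each $x(0)$, the solution tends to zero with probability one. For ergodic $\mu$ we have $\frac1k\log\|A(\sigma_1\cdots\sigma_k)\|\to\lambda$ almost surely~\cite{FK}. The system is then almost surely stable if $\rho_0<1$, and is not if $\rho_0>1$.

Following~\cite{DJ}, a \emph{stochastic graph} $\cG$ has a finite set of nodes and numbers $p_{a,b,i}\ge0$ with $\sum_{b,i}p_{a,b,i}=1$ for each node $a$. When $p_{a,b,i}>0$ there is an edge from $a$ to $b$ with label $i$, taken with that probability. \emph{All our graphs are strongly connected.} The labels along the stationary walk then have an ergodic law $\mu_\cG$.

If $\cG$ is aperiodic, then $\mu_\cG$ is mixing, hence totally ergodic. Assumption~\ref{ass} also holds whenever some mode has different frequencies along two cycles of $\cG$, because repeating one of the two gives unbounded discrepancy.

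\begin{defn}[\cite{DJ}]
A \emph{Lyapunov multi-function} (LMF) for $\cA$ on $\cG$ with rate $\rho>0$ is a family of continuous, positive definite functions $f_a:\R^n\to\R$, positively homogeneous of degree one, such that
\begin{equation}\label{eq:lmf}
\prod_{b,i}f_b(A_ix)^{p_{a,b,i}}\le\rho f_a(x)\qquad\text{for all nodes $a$ and all }x\in\R^n.
\end{equation}
\end{defn}

We need the following part of~\cite[Proposition~2]{DJ}, and include a short proof.

\begin{lemma}\label{lem:lmf}
An LMF with rate $\rho$ implies $\rho_0(\cA,\mu_\cG)\le\rho$. If the $A_i$ are invertible, an LMF exists for every rate $\rho>\rho_0(\cA,\mu_\cG)$.
\end{lemma}
\begin{proof}
Iterating~\eqref{eq:lmf} gives $\sum_{|w|=k}\mu_\cG[w]\log|A(w)x|\le k\log\rho+O(1)$, uniformly over unit vectors $x$. The average of $\log|Bx|$ over the unit sphere is at least $\log\|B\|$ minus a constant depending on $n$. This proves the first claim.

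For the second, let $\mathbb E_a$ refer to the walk started at $a$, and set
\[
\log f_a(x)=\frac1L\sum_{k=0}^{L-1}\mathbb E_a\log|A(\sigma_1\cdots\sigma_k)x|,
\]
with the empty product equal to $I$. By telescoping,
\[
\sum_{b,i}p_{a,b,i}\log f_b(A_ix)-\log f_a(x)\le\tfrac1L\,\mathbb E_a\log\|A(\sigma_1\cdots\sigma_L)\|.
\]
Every node has positive stationary probability, so the right side tends to $\lambda(\cA,\mu_\cG)$ by bounded convergence.
\end{proof}

\section{Optimal Markings of a Switching Signal}\label{sec:mark}

This section involves no matrices. We define an optimization problem and show that its solutions determine a law.

\subsection{Markings and Their Scores}

A \emph{marking} of a word $w$ of length $k$ is a vector $y\in\{0,1\}^k$, extended by zeros to $\Z$ when needed. Its \emph{runs} are the subwords of $w$ carried by the maximal intervals on which $y=1$, counted with multiplicity. For $\alpha\in\R^M$, put $\alpha(u)=\sum_i\alpha_i|u|_i$, and define the \emph{score} and the optimal score by
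\[
s_\alpha(w,y)=\sum_{\text{runs }u}(\alpha(u)-1),\qquad \tau_\alpha(w)=\max_y s_\alpha(w,y).
\]

Let $\Omega=(\M\times\{0,1\})^\Z$, with points $(\sigma,y)$. A \emph{marking of a law} $\mu$ is a shift-invariant probability measure on $\Omega$ with $\sigma$-marginal $\mu$. These form a compact convex set $J(\mu)$. For continuous $\psi:\Omega\to\R$, write $S_k\psi=\sum_{j=1}^k\psi\circ\ell^j$ and
\[
T_\mu(\psi)=\max_{m\in J(\mu)}\int\psi\,dm,\qquad
P_\mu(\psi)=\limsup_{k\to\infty}\frac1k\int\log\sum_{y\in\{0,1\}^k}e^{S_k\psi(\sigma,y)}\,d\mu(\sigma).
\]
Both functionals are convex and $1$-Lipschitz in the uniform norm.

\begin{lemma}\label{lem:var}
Let $\mu$ be a law and let $\varphi,\psi$ be continuous.

(a) We have $\frac1k\int\max_{y\in\{0,1\}^k}S_k\psi\,d\mu\to T_\mu(\psi)$. In particular $T_\mu\le P_\mu\le T_\mu+\log2$.

(b) If $T_\mu(\varphi)$ is attained by a unique marking $m$, then
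\[
\lim_{\gamma\to0}\frac{T_\mu(\varphi+\gamma\psi)-T_\mu(\varphi)}{\gamma}
=\lim_{\beta\to+\infty}\bigl(P_\mu(\beta\varphi+\psi)-P_\mu(\beta\varphi)\bigr)=\int\psi\,dm.
\]
\end{lemma}
\begin{proof}
(a) By uniform approximation, assume that $\psi$ depends on finitely many coordinates. Every $m\in J(\mu)$ satisfies $k\int\psi\,dm\le\int\max_yS_k\psi\,d\mu+O(1)$. Conversely, choose a maximizer $y^k(\sigma)$ measurably, and let $m_k$ be the average over $1\le j\le k$ of the distributions of $\ell^j(\sigma,y^k(\sigma))$. Then $\int\psi\,dm_k=\frac1k\int\max_yS_k\psi\,d\mu$, and every weak limit point of $(m_k)$ lies in $J(\mu)$.

(b) Let $m_\gamma$ attain $T_\mu(\varphi+\gamma\psi)$. The difference quotient $Q(\gamma)$ in the statement lies between $\int\psi\,dm$ and $\int\psi\,dm_\gamma$. Compactness and uniqueness give $m_\gamma\to m$, which proves the first limit. For $\gamma>0$ and $\beta\gamma\ge1$, convexity of $P_\mu$ and part (a) give
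\[
Q(-\gamma)-\frac{\log2}{\beta\gamma}\le P_\mu(\beta\varphi+\psi)-P_\mu(\beta\varphi)\le Q(\gamma)+\frac{\log2}{\beta\gamma}.
\]
Let $\beta\to\infty$, and then $\gamma\to0$.
\end{proof}

The function $\chi=y_0(1-y_1)$ indicates that a run ends at position $0$. Let $n_w$ indicate that a run equal to $w$ ends there, and put
\[
N_w(m)=\int n_w\,dm,\qquad \kappa(m)=\int\chi\,dm=\tfrac12\,m(y_0\ne y_1)=\sum_wN_w(m).
\]
The last equality holds because, by stationarity, half-infinite runs have probability zero. Let $\bar m$ be the image of $m$ under $y\mapsto1-y$. We call $m$ \emph{alternating} if almost surely all intervals on which $y$ is constant are finite. This is equivalent to
\begin{equation}\label{eq:alt}
\sum_w|w|\bigl(N_w(m)+N_w(\bar m)\bigr)=1,
\end{equation}
since the left side is the probability that the maximal such interval containing $0$ is finite.

Now define
\[
\varphi_\alpha=\alpha_{\sigma_0}y_0-\chi,\qquad F_\mu(\alpha)=T_\mu(\varphi_\alpha).
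\]
On markings of finite words, $S_k\varphi_\alpha=s_\alpha$. The function $F_\mu$ is convex and nonnegative, and $F_\mu(0)=0$. Replacing $y$ by $1-y$ gives
\begin{equation}\label{eq:flip}
F_\mu(\alpha)=F_\mu(-\alpha)+\sum_i\alpha_i\mu[i],
\end{equation}
and $m$ is optimal for $\alpha$ if and only if $\bar m$ is optimal for $-\alpha$. Inequalities between vectors are meant entrywise.

\begin{lemma}\label{lem:lat}
Let $\mu$ be a law and suppose that $F_\mu$ is differentiable at $\alpha$.

(a) There is a unique optimal marking $m^\mu_\alpha$, and $\kappa(m^\mu_\alpha)=\alpha\cdot\nabla F_\mu(\alpha)-F_\mu(\alpha)$.

(b) If $m_\alpha^\mu$ is alternating, then $F_\mu(\alpha')=\sum_wN_w(m^\mu_\alpha)\,\tau_{\alpha'}(w)$ for every $\alpha'\le\alpha$.
\end{lemma}
\begin{proof}
Write $\wedge,\vee$ for the entrywise minimum and maximum. The function $y_0y_1$ is supermodular, so for $\alpha'\le\alpha$,
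\begin{equation}\label{eq:sub}
\varphi_{\alpha'}(\sigma,y\wedge y')+\varphi_\alpha(\sigma,y\vee y')\ge\varphi_{\alpha'}(\sigma,y')+\varphi_\alpha(\sigma,y).
\end{equation}
Let $m,m'$ be optimal for $\alpha,\alpha'$. Realize them by a stationary process $(\sigma,y,y')$ in which $y$ and $y'$ are independent given $\sigma$. Both $y\wedge y'$ and $y\vee y'$ define markings of $\mu$. By~\eqref{eq:sub}, the first is optimal for $\alpha'$ and the second for $\alpha$.

(a) For any marking optimal for $\alpha$, the probabilities of the events $\{\sigma_0=i,\ y_0=1\}$ form a subgradient of $F_\mu$ at $\alpha$, hence equal $\nabla F_\mu(\alpha)$. This gives the formula for $\kappa$. Taking $\alpha'=\alpha$, it also shows that $y\wedge y'$ and $y\vee y'$ have the same density of ones. Thus $y=y'$ almost surely, and $m=m'$.

(b) Each run of the optimal marking $y\wedge y'$ lies inside a run of $y$. Those inside a given run $w$ have total score at most $\tau_{\alpha'}(w)$, which proves ``$\le$''. Equality is attained by replacing the ones on each run $w$ of $y$ with a fixed marking of $w$ that is optimal for $\alpha'$.
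\end{proof}

\subsection{Recovering the Law}

Consider the open set
\[
U_\mu=\{\alpha\in\R^M: F_\mu(\alpha)>0\text{ and }F_\mu(-\alpha)>0\}.
\]
By convexity and $F_\mu(0)=0$, if $\alpha\in U_\mu$ then $s\alpha\in U_\mu$ for all $s\ge1$.

\begin{lemma}\label{lem:rare}
Let $\mu$ be ergodic.

(a) If $F_\mu$ is differentiable at $\alpha\in U_\mu$, then $m^\mu_\alpha$ is alternating.

(b) If $\mu$ is neither constant nor locked, then for every $k\ge1$ there is a nonempty open subset of $U_\mu$ on which every optimal marking has $\kappa\le1/k$.
\end{lemma}
\begin{proof}
(a) Suppose that $m^\mu_\alpha$ is a proper convex combination of two invariant measures. Both lie in $J(\mu)$, since $\mu$ is ergodic. Both are then optimal, so they coincide. Hence $m^\mu_\alpha$ is ergodic. It is not carried by $y\equiv0$, since $F_\mu(\alpha)>0$, nor by $y\equiv1$, since $F_\mu(-\alpha)>0$. By the ergodic theorem, $y$ takes both values infinitely often in both directions.

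(b) We first show that
\begin{equation}\label{eq:crit}
F_\mu(\alpha)>0\quad\Longleftrightarrow\quad\alpha(w)>1\text{ for some admissible }w.
\end{equation}
If there is no such word, $\tau_\alpha$ vanishes on admissible words, and $F_\mu(\alpha)=0$ by Lemma~\ref{lem:var}(a). Conversely, concatenating markings can only merge runs, so $\tau_\alpha(uu')\ge\tau_\alpha(u)+\tau_\alpha(u')$. The same lemma then gives $F_\mu(\alpha)\ge\mu[w](\alpha(w)-1)/|w|$.

Choose a mode $i$ that violates the condition defining a locked law. Necessarily $0<\mu[i]<1$. Put $\zeta_j=\one_{j=i}-\mu[i]$, so that $\zeta(w)=|w|_i-\mu[i]\,|w|$. By~\eqref{eq:flip}, $F_\mu(s\zeta)=F_\mu(-s\zeta)$ for all $s>0$. By~\eqref{eq:crit}, the suprema of $\zeta(w)$ and of $-\zeta(w)$ over admissible words therefore have a common value $h\in(0,\infty]$, and $\pm s\zeta\in U_\mu$ whenever $sh>1$.

Suppose that both suprema are attained, by $u$ and $u'$. Then $h<\infty$, and $\zeta(u)+\zeta(u')=0$ shows that $\mu[i]$ is rational. This contradicts the choice of $i$. After replacing $\zeta$ by $-\zeta$ if necessary, we thus have
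\[
h_k:=\max\{\zeta(w): w\text{ admissible},\ |w|\le k\}<h.
\]
Choose $s>0$ with $sh_k<1<sh$. Every $\alpha$ close to $s\zeta$ lies in $U_\mu$ and satisfies $\alpha(w)<1$ for all admissible words of length at most $k$. An optimal marking $m$ has no such runs, since erasing them would raise the score. Hence $\kappa(m)\le\frac1k\sum_w|w|N_w(m)\le\frac1k$.
\end{proof}

\begin{defn}
Given laws $\mu$ and $\nu$, a point $\alpha$ is \emph{regular} if $F_\mu$ and $F_\nu$ are both differentiable there. A regular point is \emph{matched} if $N_w(m^\mu_{\alpha})=N_w(m^\nu_{\alpha})$ and $N_w(m^\mu_{-\alpha})=N_w(m^\nu_{-\alpha})$ for every word $w$.
\end{defn}

By~\eqref{eq:flip}, $-\alpha$ is regular whenever $\alpha$ is. By convexity, almost every point is regular.

\begin{prop}\label{prop:rec}
Let $\mu$ be a nonconstant law satisfying Assumption~\ref{ass}, and let $\nu$ be any law. If every regular point of $U_\mu$ is matched, then $\nu=\mu$.
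\end{prop}
\begin{proof}
Fix $k$ and take a regular $\alpha$ in the open set of Lemma~\ref{lem:rare}(b). The marking $m^\mu_\alpha$ is alternating and has $\kappa\le1/k$. By matching and~\eqref{eq:alt}, the same holds for $m^\nu_\alpha$.

Let $v$ be a word, and let $m$ be either marking. The probability that $\sigma_1\cdots\sigma_{|v|}=v$ and $y_1=\dots=y_{|v|}$ equals
\[
\sum_w\bigl(N_w(m)+N_w(\bar m)\bigr)\cdot\#\{\text{occurrences of $v$ in $w$}\},
\]
so it is the same for both. The probability that $y_1,\dots,y_{|v|}$ are not all equal is at most $2|v|/k$. Thus $|\mu[v]-\nu[v]|\le2|v|/k$, and $k$ is arbitrary.
\end{proof}

\section{Separation of Switching Laws in Dimension Three}\label{sec:sep}

\subsection{A Family of Test Systems}

Let $D=M+2$. For $q\in(0,\infty)^M$, $c>0$ and $t\in\R$, let $\cA(q,c,t)$ consist of the matrices
\begin{equation}\label{eq:fam}
A_i=\begin{bmatrix}1&0&0\\0&q_i/D&0\\0&0&q_i/D\end{bmatrix}
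\begin{bmatrix}1&c(t+1)&ct\\ i&i+1&i\\ D-i&D-i-1&D-i\end{bmatrix},\qquad i\in\M.
\end{equation}
Their entries are positive when $t>0$, and $\det A_i=(1-ct)q_i^2/D$.

The \emph{code} of a word is defined by $X(\emptyset)=0$ and $X(wi)=(X(w)+i)/D$. Thus $X(w)\in[0,1)$ has base-$D$ expansion $0.w_k\cdots w_1$, with digits between $1$ and $D-2$. If $u\ne v$, the two expansions, padded with zeros, first differ at a place $j\le|v|+1$. Hence
\begin{equation}\label{eq:gap}
|X(u)-X(v)|\ge D^{-j}\Bigl(1-\frac{D-2}{D-1}\Bigr)\ge D^{-|v|-2}.
\end{equation}
For $|w|=k$, define
\[
Z_w=\sum_{y\in\{0,1\}^k}\ \prod_{j=1}^kq_{w_j}^{y_j}\prod_{\text{runs }u}c\,\bigl(t+X(u)\bigr).
\]
A run is \emph{inner} if it contains neither the first nor the last position. For $t>0$, define the continuous function
\[
\psi_t(\sigma,y)=\chi\cdot\log\Bigl(t+\sum_{j\ge0}D^{-j-1}\sigma_{-j}\,y_0y_{-1}\cdots y_{-j}\Bigr).
\]
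It equals $\log(t+X(u))$ when a finite run $u$ ends at $0$, and vanishes when no run ends there.

\begin{lemma}\label{lem:Z}
There is $K=K(c,t)$ such that, for every word $w$,
\begin{equation}\label{eq:norm}
K^{-1}|Z_w|\le\|A(w)\|\le K\sum_y\prod_jq_{w_j}^{y_j}\prod_{\text{inner runs }u}c\,|t+X(u)|.
\end{equation}
If $t>0$, $q_i=e^{\beta\alpha_i}$ and $c=e^{-\beta\gamma}$, then for every law $\mu$,
\begin{equation}\label{eq:press}
\lambda(\cA(q,c,t),\mu)=P_\mu\bigl(\beta(\alpha_{\sigma_0}y_0-\gamma\chi)+\psi_t\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Put $z(x)=(0,x,1-x)^\top$ for $x\in[0,1]$. Direct multiplication gives
\[
A_ie_1=e_1+q_i\,z\Bigl(\frac iD\Bigr),\qquad A_iz(x)=c(t+x)\,e_1+q_i\,z\Bigl(\frac{x+i}D\Bigr).
\]
Expand $A(w)e_1$ by these rules, setting $y_j=0$ when the first summand is chosen at step $j$, and $y_j=1$ otherwise. Along a run, the argument of $z$ is the code of the part already read. The step after a run $u$ contributes the closing factor $c(t+X(u))$. The row vector $(1,c(t+1),ct)$ closes a run that is still open at the end, so
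\[
Z_w=(1,\ c(t+1),\ ct)\,A(w)e_1.
\]
This proves the lower bound. The columns starting from $e_2=z(1)$ and $e_3=z(0)$ expand in the same way. In each column and each term, at most one closing factor does not come from an inner run, and its modulus is at most $c(|t|+1)$. This proves the upper bound.

If $t>0$, all closing factors are at least $ct$, so $\|A(w)\|$ and $Z_w$ agree up to a bounded factor. The term of $Z_w$ indexed by $y$ is $\exp S_k(\beta(\alpha_{\sigma_0}y_0-\gamma\chi)+\psi_t)$, which gives~\eqref{eq:press}.
\end{proof}

\subsection{Positive Systems}

We use the following case of a theorem of Ruelle~\cite{Rue}: for every law $\mu$, the map $\cA\mapsto\lambda(\cA,\mu)$ is real analytic on the set of tuples of matrices with positive entries.

\begin{thm}[The exponent determines the law]\label{thm:pos}
Let $\mu$ satisfy Assumption~\ref{ass}, and let $\nu\ne\mu$ be any law on the same modes. Among the tuples of $3\times3$ matrices with positive entries, those with $\rho_0(\cA,\mu)=\rho_0(\cA,\nu)$ form a relatively closed set of Lebesgue measure zero.
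\end{thm}
\begin{proof}
The positive tuples form a connected open set. By analyticity, it suffices to prove that $\mu=\nu$ if the exponents agree on all of it. Multiplying $A_i$ by $s>0$ adds $\mu[i]\log s$ to $\lambda(\cA,\mu)$. Hence $\mu[i]=\nu[i]$ for all $i$, which settles the case of constant $\mu$.

Otherwise, fix a regular $\alpha$, and let $\cA_{\beta,t}=\cA(q,e^{-\beta},t)$ with $q_i=e^{\beta\alpha_i}$ and $t>0$. By~\eqref{eq:press} and Lemmas~\ref{lem:var}(b) and~\ref{lem:lat}(a),
\[
\lim_{\beta\to\infty}\bigl(\lambda(\cA_{\beta,t},\mu)-\lambda(\cA_{\beta,1},\mu)\bigr)=\int(\psi_t-\psi_1)\,dm^\mu_\alpha=\sum_wN_w(m^\mu_\alpha)\log\frac{t+X(w)}{1+X(w)}.
\]
The same formula holds for $\nu$. The numbers $\Delta_w=N_w(m^\mu_\alpha)-N_w(m^\nu_\alpha)$ are absolutely summable, and we conclude that $\sum_w\Delta_w\log(t+X(w))$ is independent of $t>0$. Differentiating, and expanding in powers of $1/t$ for $t>1$, gives
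\[
\sum_w\Delta_wX(w)^j=0\qquad\text{for all }j\ge0.
\]
By the Weierstrass theorem, the signed measure on $[0,1]$ with mass $\Delta_w$ at $X(w)$ is zero. Distinct words have distinct codes, so every $\Delta_w$ vanishes. The same applies at $-\alpha$. Every regular point is therefore matched, and Proposition~\ref{prop:rec} gives $\mu=\nu$.
\end{proof}

\begin{rmk}
There are countably many aperiodic stochastic graphs on $\M$ with rational probabilities. So, for almost every positive $3\times3$ tuple $\cA$, the single number $\rho_0(\cA,\mu_\cG)$ determines $\mu_\cG$ within this class.
\end{rmk}

\begin{rmk}
By the Perron--Frobenius theorem, a common scaling and a diagonal similarity bring any positive $3\times3$ tuple to the form $(A_i)_{ba}=p_{a,b,i}$ for a three-node stochastic graph $\cH$. Then $\lambda(\cA,\mu)=\lim_k\frac1k\sum_{|w|=k}\mu[w]\log\mu_\cH[w]$. Thus a totally ergodic process is determined by the asymptotic log-likelihoods that three-state, edge-emitting hidden Markov models assign to it.
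\end{rmk}

\subsection{Separation in a Prescribed Order}

Theorem~\ref{thm:pos} leaves open whether one law could always give the larger exponent. To exclude this we take $t<0$, so that one chosen run receives a very small weight. The terms of $Z_w$ may then cancel. The next lemma, a variant of Mahler's inequality~\cite{Mah}, controls this on average.

\begin{lemma}\label{lem:mah}
There is an absolute constant $K_0$ with the following property. If $Q$ is a polynomial in $d$ variables, of degree at most $k$ in each, and $a\neq0$ is one of its coefficients, then
\[
\int_{[1,2]^d}\log|Q(\theta)|\,d\theta\ge\log|a|-K_0dk.
\]
\end{lemma}
\begin{proof}
The function $z\mapsto\log(1+|z|)-\int_1^2\log|\theta-z|\,d\theta$ is continuous on $\mathbb C$ and tends to zero at infinity. Let $K_0\ge0$ be an upper bound for it. Each coefficient of $a_0\prod_j(\theta-z_j)$ has modulus at most $|a_0|\prod_j(1+|z_j|)$, which proves the case $d=1$. For general $d$, integrate one variable at a time, retaining the power of that variable which occurs in the chosen monomial.
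\end{proof}

\begin{thm}[No law dominates another]\label{thm:sep}
Let $\mu$ satisfy Assumption~\ref{ass}, and let $\nu\ne\mu$ be any law on the same modes. For every $R>1$ there are tuples $\cA,\cA'$ of invertible real $3\times3$ matrices such that
\[
\rho_0(\cA,\mu)>R,\quad\rho_0(\cA,\nu)<1/R,\qquad\text{and}\qquad\rho_0(\cA',\mu)<1/R,\quad\rho_0(\cA',\nu)>R.
\]
\end{thm}
\begin{proof}
Let $(\mu_1,\mu_2)$ be the pair $\mu,\nu$ in either order. Since $\rho_0(s\cA,\cdot)=s\rho_0(\cA,\cdot)$ for $s>0$, it suffices to show that the difference of the exponents is unbounded above. Suppose instead that, for some $C$,
\begin{equation}\label{eq:hyp}
\lambda(\cA,\mu_1)\le\lambda(\cA,\mu_2)+C\qquad\text{for all invertible $3\times3$ tuples }\cA.
\end{equation}
We will deduce $\mu=\nu$. Write $F_j,T_j,m^j_\alpha$ for the objects attached to $\mu_j$, and consider the closed set
\[
\Gamma=\{\alpha\in\R^M:F_1(\alpha)=F_2(\alpha)\}.
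\]

\medskip\noindent\emph{Step 1: $\Gamma=-\Gamma$, and $\Gamma$ contains every $\alpha$ with $\min_i|\alpha_i|>1$.}
Let $|\gamma|<\min_i|\alpha_i|$. For the function $\alpha_{\sigma_0}y_0-\gamma\chi$, it is optimal to mark exactly the modes with $\alpha_i>0$. Indeed, deviating at a fraction $\delta$ of the positions loses at least $\delta\min_i|\alpha_i|$ in the first term and changes $\kappa$ by at most $\delta$. Hence
\begin{equation}\label{eq:large}
T_j(\alpha_{\sigma_0}y_0-\gamma\chi)=\sum_i\max(\alpha_i,0)\,\mu_j[i]-\gamma\,\mu_j(\alpha_{\sigma_0}>0>\alpha_{\sigma_1}).
\end{equation}
Apply~\eqref{eq:hyp} to the tuple in~\eqref{eq:press} with $t=2$, which is invertible for large $\beta$. Dividing by $\beta\to\infty$ and using Lemma~\ref{lem:var}(a), we find that~\eqref{eq:large} for $j=1$ is at most~\eqref{eq:large} for $j=2$.

Taking $\gamma=0$ and only one positive $\alpha_i$ gives $\mu_1[i]\le\mu_2[i]$ for each $i$, so the mode frequencies agree. This finishes the proof if $\mu$ is constant, and we assume from now on that it is not. It also gives $\Gamma=-\Gamma$, by~\eqref{eq:flip}. Taking $\gamma$ of both signs shows that the last probability in~\eqref{eq:large} is the same for both laws. The case $\gamma=1$ now proves the claim.

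\medskip\noindent\emph{Step 2: for every regular $\alpha$, every word $v$ and every $\gamma\ge0$,}
\begin{equation}\label{eq:pen}
F_1(\alpha)-\gamma N_v(m^1_\alpha)\le T_2(\varphi_\alpha-\gamma n_v).
\end{equation}
Put $\eta=\frac12D^{-|v|-2}$. For $\beta>0$ and $\theta=(\theta_0,\dots,\theta_M)\in[1,2]^{M+1}$, let $\cA_{\beta,\theta}=\cA(q,c,t)$, where
\[
q_i=\theta_ie^{\beta\alpha_i},\qquad c=\theta_0e^{-\beta},\qquad t=\eta e^{-\beta\gamma}-X(v).
\]
For large $\beta$ we have $|ct|<1$, so these tuples are invertible. By~\eqref{eq:gap}, every word $u$ satisfies
\begin{equation}\label{eq:wt}
\eta\,e^{-\beta\gamma\one_{u=v}}\le|t+X(u)|\le2\,e^{-\beta\gamma\one_{u=v}}.
\end{equation}
Each of the $2^k$ terms on the right of~\eqref{eq:norm} is therefore at most $8^k\exp(\beta S_k(\varphi_\alpha-\gamma n_v))$, up to a factor independent of $k$ that accounts for the non-inner runs. By Lemma~\ref{lem:var}(a),
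\begin{equation}\label{eq:up}
\lambda(\cA_{\beta,\theta},\mu_2)\le\beta\,T_2(\varphi_\alpha-\gamma n_v)+\log16.
\end{equation}

For a lower bound, fix a word $w$ of length $k$. By~\eqref{eq:sub}, the markings that maximize $s_\alpha(w,\cdot)$ are closed under $\vee$, so there is a largest one, $y^*$. Let $Y(w)$ be the number of its runs equal to $v$.

View $Z_w$ as a polynomial in $\theta$. The monomial to which a marking contributes records its number of runs and its number of marked letters of each mode. A marking with the same monomial as $y^*$ has the same score, so it is optimal and lies below $y^*$. It also has as many ones as $y^*$, so it equals $y^*$. There is thus no cancellation in this coefficient, and by~\eqref{eq:wt} its modulus is at least $\eta^ke^{\beta(\tau_\alpha(w)-\gamma Y(w))}$. Lemma~\ref{lem:mah} gives
\begin{equation}\label{eq:avg}
\int\log|Z_w|\,d\theta\ge\beta\bigl(\tau_\alpha(w)-\gamma Y(w)\bigr)-K_1k,
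\end{equation}
where $K_1=K_0(M+1)-\log\eta$ does not depend on $\beta$.

For $\varepsilon>0$ we have $\varepsilon Y(w)\le\max_yS_k(\varphi_\alpha+\varepsilon n_v)-\tau_\alpha(w)$. Apply Lemma~\ref{lem:var}(a), and then Lemma~\ref{lem:var}(b) with $\varepsilon\to0$, to obtain
\[
\limsup_{k\to\infty}\frac1k\sum_{|w|=k}\mu_1[w]\,Y(w)\le N_v(m^1_\alpha).
\]
Now average~\eqref{eq:avg} with respect to $\mu_1$, divide by $k$, and use the lower bound in~\eqref{eq:norm}. For fixed large $\beta$, the matrices and their inverses are bounded uniformly in $\theta$, so bounded convergence yields
\[
\int\lambda(\cA_{\beta,\theta},\mu_1)\,d\theta\ge\beta\bigl(F_1(\alpha)-\gamma N_v(m^1_\alpha)\bigr)-K_1.
\]
Combining this with~\eqref{eq:hyp} and~\eqref{eq:up}, and dividing by $\beta\to\infty$, proves~\eqref{eq:pen}.

\medskip\noindent\emph{Step 3: every regular point of $\Gamma$ is matched.}
With $\gamma=0$, \eqref{eq:pen} gives $F_1\le F_2$ at regular points, hence everywhere. Let $\alpha\in\Gamma$ be regular. By~\eqref{eq:pen} and Lemma~\ref{lem:var}(b),
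\[
N_v(m^1_\alpha)\ge\lim_{\gamma\downarrow0}\frac{T_2(\varphi_\alpha)-T_2(\varphi_\alpha-\gamma n_v)}{\gamma}=N_v(m^2_\alpha)\qquad\text{for every }v.
\]
Since $F_2-F_1$ has a minimum at $\alpha$, the two gradients agree there. By Lemma~\ref{lem:lat}(a), $\kappa(m^1_\alpha)=\kappa(m^2_\alpha)$. The two sides of the last display thus have the same finite sum over $v$, so they are equal for each $v$. The same argument applies to $-\alpha\in\Gamma$.

\medskip\noindent\emph{Step 4: $U_\mu\subset\Gamma$.}
Let $\alpha\in U_\mu\cap\Gamma$ be regular. It is matched, so both optimal markings are alternating, by Lemma~\ref{lem:rare}(a) and~\eqref{eq:alt}. Lemma~\ref{lem:lat}(b) then gives $F_1(\alpha')=F_2(\alpha')$ for all $\alpha'\le\alpha$. Applying this also to $-\alpha$, and using $\Gamma=-\Gamma$, we obtain:
\begin{equation}\label{eq:cone}
\text{if $\alpha\in U_\mu\cap\Gamma$ is regular, then $\Gamma$ contains every $\alpha'\le\alpha$ and every $\alpha'\ge\alpha$.}
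\end{equation}

Next let $\alpha\in U_\mu$ lie in the closure of $\operatorname{int}\Gamma$. Choose $\varepsilon>0$ with $\alpha+(-3\varepsilon,3\varepsilon)^M\subset U_\mu$. There is a regular $\alpha^1\in\Gamma$ in $\alpha+(-\varepsilon,\varepsilon)^M$, and a regular $\alpha^2$ in $\alpha+(\varepsilon,3\varepsilon)^M$. Since $\alpha^2\ge\alpha^1$, \eqref{eq:cone} gives $\alpha^2\in\Gamma$. A second application shows that $\Gamma$ contains all points below $\alpha^2$, and these form a neighborhood of $\alpha$. Hence $U_\mu\cap\operatorname{int}\Gamma$ is both open and closed in $U_\mu$.

If $\alpha\in U_\mu$ has no zero entry, the ray $\{s\alpha:s\ge1\}$ lies in $U_\mu$, and it meets $\operatorname{int}\Gamma$ by Step~1. The ray is connected, so $\alpha\in\Gamma$. Such points are dense in $U_\mu$ and $\Gamma$ is closed, which proves the claim.

\medskip
By Steps 3 and 4, every regular point of $U_\mu$ is matched. Proposition~\ref{prop:rec} gives $\mu=\nu$, a contradiction.
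\end{proof}

\section{Consequences for Graph-Based Certificates}\label{sec:graph}

\subsection{Characterization of the Valid Graphs}

\begin{defn}
Let $\cG,\cH$ be stochastic graphs on $\M$. We call $\cH$ \emph{valid for $\cG$ in dimension $n$} if every tuple of $n\times n$ matrices that has an LMF on $\cH$ with rate $\rho<1$ is almost surely stable under $\mu_\cG$.
\end{defn}

\begin{thm}\label{thm:valid}
For strongly connected stochastic graphs $\cG,\cH$ on $\M$, consider the conditions
\begin{enumerate}
\item[(i)] $\mu_\cH=\mu_\cG$;
\item[(ii)] $\cH$ is valid for $\cG$ in every dimension;
\item[(iii)] $\cH$ is valid for $\cG$ in dimension three.
\end{enumerate}
Then (i) and (ii) are equivalent. If $\mu_\cG$ satisfies Assumption~\ref{ass}, in particular if $\cG$ is aperiodic, all three are equivalent. For rational probabilities, (i) is decidable in polynomial time.
\end{thm}
\begin{proof}
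Lemma~\ref{lem:lmf} shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose that $\mu_\cH\ne\mu_\cG$. By the same lemma, any invertible tuple with $\rho_0(\cA,\mu_\cH)<1<\rho_0(\cA,\mu_\cG)$ refutes validity in its dimension. Under Assumption~\ref{ass}, Theorem~\ref{thm:sep} supplies one in dimension three.

Without the assumption, choose a word $v$ with $\mu_\cG[v]>\mu_\cH[v]$. Take a basis $(e_u)$ indexed by the words of length $|v|$, and set $B_ie_u=\exp(\one_{u'=v})e_{u'}$, where $u'$ is $ui$ with its first letter removed. This tuple has exponent $\mu[v]$ under every law $\mu$. For small $\varepsilon>0$, the matrices $B_i+\varepsilon I$ are invertible. Their exponent under $\mu_\cG$ is at least $\mu_\cG[v]$, since all entries are nonnegative. Under $\mu_\cH$ it is at most $\mu_\cH[v]+o(1)$, by upper semicontinuity. Rescaling gives the required tuple, so (ii) implies (i).

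Finally, $\mu_\cG[w]=\xi^\top P_{w_1}\cdots P_{w_k}\one$, where $P_i=(p_{a,b,i})_{a,b}$ and the stationary vector $\xi$ solves a rational linear system. Equality of two such functions on all words is decidable in polynomial time~\cite{Tze}.
\end{proof}

\begin{rmk}
Preservation of the law, which the lifts of~\cite{DJ} have by construction, is therefore necessary. For an aperiodic graph, any merging of nodes or truncation of memory that changes the law gives an invalid test in dimension three. By Theorem~\ref{thm:sep}, no fixed safety margin on $\rho$ repairs it. This concerns the full class of functions in~\eqref{eq:lmf}. We make no such claim for a restricted class, such as quadratic norms.
\end{rmk}

\subsection{Dimension Two and Second Moments}

The \emph{reversal} of a law is defined by $\mu^{\mathrm r}[w_1\cdots w_k]=\mu[w_k\cdots w_1]$. The next statement reflects the classical reversal symmetry of words in two $2\times2$ matrices, see~\cite{Hor}.

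\begin{prop}\label{prop:two}
For $M=2$, every ergodic law $\mu$ and every pair $\cA$ of $2\times2$ matrices satisfy $\rho_0(\cA,\mu^{\mathrm r})=\rho_0(\cA,\mu)$.
\end{prop}
\begin{proof}
The commutator $C=A_1A_2-A_2A_1$ anticommutes with the traceless parts of $A_1$ and $A_2$. If $C$ is invertible, then $CA_iC^{-1}=(\operatorname{tr}A_i)I-A_i=QA_i^\top Q^{-1}$, where $Q$ is the rotation by $\pi/2$. The pair is then simultaneously similar to its transpose, and transposition reverses products. If $C$ is singular, the pair is simultaneously triangularizable over $\mathbb C$. In triangular form the exponent is $\max_{j=1,2}\sum_i\mu[i]\log|(A_i)_{jj}|$, which reversal does not change.
\end{proof}

Section~\ref{sec:ex} exhibits an aperiodic graph whose law differs from its reversal. Hence three cannot be replaced by two in Theorems~\ref{thm:pos}--\ref{thm:valid}.

Call a system \emph{mean square stable} if $\sum_{|w|=k}\mu[w]\|A(w)\|^2\to0$. For this notion there is no analogue of Theorem~\ref{thm:sep} in any fixed dimension. The obstruction is a polynomial identity of matrices; compare~\cite{DK} for traces.

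\begin{prop}\label{prop:ms}
For every $n$ there are two aperiodic stochastic graphs on two modes, with different laws, under which exactly the same pairs of $n\times n$ matrices are mean square stable.
\end{prop}
\begin{proof}
For $|w|=k$, the entries of $A(w)\otimes A(w)$ are polynomials of degree $2k$ in $2n^2$ variables. Choose $k$ with $2^k>n^4(2k+1)^{2n^2}$. There are then reals $c_w$, not all zero, with $\sum_{|w|=k}c_wA(w)\otimes A(w)=0$ for every pair. Taking $A_1=A_2=I$ gives $\sum_wc_w=0$.

Build a graph from loops through one base node. One loop is labeled $1$ and has probability $\frac12$. For each $w$, a loop labeled by $k+1$ copies of the letter $2$ followed by $1w1$ has probability $2^{-k-1}+\varepsilon c_w$. Compare $\varepsilon=0$ with a small $\varepsilon>0$. A string of $k+1$ twos occurs only at the start of a long loop, so the law determines the relative frequencies of the long loops. The two laws thus differ.

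Start at the base node, and let $u_j$ be the expectation of $\|A(\sigma_1\cdots\sigma_j)\|_F^2$ times the indicator of being at the base at time $j$. The squared Frobenius norm of $B$ is linear in $B\otimes B$. Decomposing into loops therefore shows that $u_j$ does not depend on $\varepsilon$. The base has positive stationary probability and is visited with bounded gaps, so mean square stability is equivalent to $u_j\to0$.
\end{proof}

\section{Numerical Example}\label{sec:ex}

Let $\cG$ consist of two loops through a base node, each chosen with probability $\frac12$, labeled $1$ and $121221$. Let $\cH$ be the same graph with the long loop labeled $122121$. Both graphs are aperiodic, and $\mu_\cH=\mu_\cG^{\mathrm r}$. The long loop is entered with frequency $\frac17$, so $\mu_\cG[2122]=\frac17$, whereas $\mu_\cH[2122]=0$. By Proposition~\ref{prop:two} and Lemma~\ref{lem:lmf}, $\cH$ is valid for $\cG$ in dimension two. By Theorem~\ref{thm:valid}, it is not valid in dimension three.

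In this small case a separating system can be found by hand. Take $\cA=(\frac34B_1,\frac34B_2)$ with
\[
B_1=\begin{bmatrix}1&0&1\\0&0&0\\0&1&0\end{bmatrix},\qquad
B_2=\begin{bmatrix}0&1&128\\1&0&0\\0&0&0\end{bmatrix}.
\]
Every loop ends with mode $1$, so at each return to the base the image of a basis vector is a positive multiple of $e_1$ or $e_3$. For $x\in\{e_1,e_3\}$,
\[
B(1)x=e_1,\qquad B(121221)x=128\,e_3,\qquad B(122121)x=e_3.
\]
It follows that
\[
\rho_0(\cA,\mu_\cG)=\tfrac34\cdot128^{1/7}=1.5,\qquad\rho_0(\cA,\mu_\cH)=0.75.
\]
Playing the signal backwards thus stabilizes this system, although it changes the growth rate of no planar system with two modes.

\section{Conclusion}

We have shown that the almost sure growth rates of three-dimensional systems determine every ergodic switching law that is not locked, and that no other law bounds these rates from either side. For aperiodic stochastic graphs, this identifies the graphs whose Lyapunov multi-functions are valid certificates in dimension three as those that preserve the law. We have not settled whether a fixed dimension also separates all locked laws. The proofs also give no bound on the entries of a separating system in terms of a distance between the two laws.

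\end{document}
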